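\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\const}{\operatorname{const}}

\begin{document}

\title{A short proof of the formula and complexity bounds for order statistics from several populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Glueck, Karimpour-Fard, Mandel, Hunter and Muller found a formula for the joint distribution function of $k$ order statistics of $m$ independent variables from several populations, and bounded its cost for two populations. We prove both parts without permanents, Catalan numbers or Stirling's formula. The formula follows from a known multinomial argument. The new step is that all three cost bounds follow from one observation: the number of ways to fill in a table of counts at least doubles with each row. This also lowers the worst case bound from $16^m$ to $(27/4)^m$.
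\end{abstract}

\section{INTRODUCTION}

Exact power calculations for multiple tests, such as that of Benjamini and Hochberg (1995), involve sorted $p$-values, some with the null distribution and the rest with an alternative one. They call for the joint distribution function of order statistics of a pooled sample, and for a bound on the work needed to evaluate it.

For one population, this function is a sum of multinomial probabilities (David and Nagaraja, 2003). Bapat and Beg (1989) expressed the general independent case by permanents. The main result of Glueck et al.\ (2007a, Theorems 3, 4 and 7) has two parts: an explicit formula for several populations, and three bounds on its cost for two. They derive the formula by expanding the Bapat--Beg permanents. For the bounds, they count the outer summation indices by an induction with telescoping binomial sums, which yields the Catalan triangle. They then bound the number of inner indices and apply Stirling's formula.

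A shorter route to the first part is known. Glueck et al.\ (2007b, Theorem 2) obtained a refinement of the formula for two continuous populations directly from the numbers of observations in intervals. This is the closest earlier work, and it does not treat complexity. Other authors replace the formula by a recursion. Boncelet (1987) and Kiah, Vardy and Yao (2021) achieve polynomial time for a fixed number of order statistics from arbitrary populations. For two populations, von Schroeder and Dickhaus (2020) and Galgana et al.\ (2021) achieve polynomial time for any number of order statistics. These algorithms are often much faster than the formula, but each needs its own derivation, and they do not bound the cost of summing the formula term by term.

We prove both parts in full. For the formula we use the argument of Glueck et al.\ (2007b), written for any number of arbitrary distributions, and we claim no further simplification of that step. Our simplification is in the complexity bounds. If the terms are indexed by the counts from each population, the populations can be counted separately. The constraints that produce the Catalan triangle can then be ignored, and a one-line inequality replaces their enumeration.

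\section{NOTATION AND PRELIMINARIES}

Let $X_1,\ldots,X_m$ be independent real random variables, with order statistics $Y_1\le\cdots\le Y_m$. They are divided into $N$ populations, and the $m_s\ge0$ members of population $s$ have distribution function $G_s$. No continuity is assumed. Fix $k\ge1$, ranks $1\le n_1<\cdots<n_k\le m$ and real numbers $y_1\le\cdots\le y_k$. In particular, $k\le m$. We want to compute
\[
F_{Y_{n_1},\ldots,Y_{n_k}}(y_1,\ldots,y_k)=\Pr\{Y_{n_j}\le y_j\text{ for }j=1,\ldots,k\}.
\]

The points $y_j$ cut the line into $k+1$ intervals, some possibly empty:
\[
J_1=(-\infty,y_1],\quad J_2=(y_1,y_2],\quad\ldots,\quad J_{k+1}=(y_k,\infty).
\]
A member of population $s$ falls in $J_j$ with probability
\[
p_{js}=G_s(y_j)-G_s(y_{j-1}),
\]
where $G_s(y_0)=0$ and $G_s(y_{k+1})=1$. We set $0^0=1$.

A \emph{table} is a $(k+1)\times N$ matrix $[\lambda_{js}]$ of nonnegative integers with column sums $m_1,\ldots,m_N$. Write $i_j$ for the total of its first $j$ rows, so that $i_0=0$ and $i_{k+1}=m$. The table is \emph{admissible} if $i_j\ge n_j$ for $j=1,\ldots,k$.

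There are $\binom{a+j}{j}$ sequences $(l_1,\ldots,l_j)$ of nonnegative integers with sum at most $a$, since the numbers $l_1+\cdots+l_h+h$, $1\le h\le j$, form an arbitrary $j$-element subset of $\{1,\ldots,a+j\}$.

An arithmetic operation, a comparison, an array access and an evaluation of $G_s$ each have unit cost. The symbol $\const$ denotes an absolute constant, not always the same one.

\section{THE JOINT DISTRIBUTION FUNCTION}

\begin{theorem}[Glueck et al., 2007a, Theorems 3 and 4]\label{thm:formula}
For any number of populations,
\begin{equation}\label{eq:formula}
F_{Y_{n_1},\ldots,Y_{n_k}}(y_1,\ldots,y_k)
=\sum_{[\lambda_{js}]\ \mathrm{admissible}}\ \prod_{s=1}^{N}
\left(m_s!\prod_{j=1}^{k+1}\frac{p_{js}^{\lambda_{js}}}{\lambda_{js}!}\right).
\end{equation}
\end{theorem}

\begin{proof}
Form the random table whose $(j,s)$ entry is the number of members of population $s$ in $J_j$. The inequality $Y_{n_j}\le y_j$ says that at least $n_j$ variables lie in $J_1\cup\cdots\cup J_j$. So the left side is the probability that this table is admissible. A given table $[\lambda_{js}]$ arises from $\prod_s\bigl(m_s!/\prod_j\lambda_{js}!\bigr)$ assignments of the variables to the intervals. By independence, each of these has probability $\prod_{j,s}p_{js}^{\lambda_{js}}$. Adding the probabilities of these disjoint events gives (\ref{eq:formula}).
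\end{proof}

Grouping the tables by $\mathbf i=(i_0,\ldots,i_{k+1})$ gives the original double sum. Its outer index runs over
\[
\mathcal I=\{\mathbf i:\ 0=i_0\le i_1\le\cdots\le i_{k+1}=m,\ \ i_j\ge n_j\text{ for }1\le j\le k\},
\]
and its inner index over the tables with row sums $i_j-i_{j-1}$. For two populations of sizes $n$ and $m-n$, such a table is determined by its first column $\boldsymbol\lambda=(\lambda_1,\ldots,\lambda_{k+1})$. The right side of (\ref{eq:formula}) then reads
\begin{equation}\label{eq:two}
\sum_{\mathbf i\in\mathcal I}\sum_{\boldsymbol\lambda}n!\,(m-n)!\prod_{j=1}^{k+1}
\frac{p_{j1}^{\lambda_j}\;p_{j2}^{\,i_j-i_{j-1}-\lambda_j}}{\lambda_j!\,(i_j-i_{j-1}-\lambda_j)!},
\end{equation}
where $\sum_j\lambda_j=n$ and $0\le\lambda_j\le i_j-i_{j-1}$.

We have corrected two misprints in the arXiv statements. The factorials of the population sizes belong outside the product over $j$; otherwise the case $m=n_1=3$, $n=2$, $k=1$ gives twice the true value $G_1(y_1)^2G_2(y_1)$. Also, column $s$ sums to $m_s$ rather than to $m$.

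\section{COMPLEXITY}

We evaluate (\ref{eq:formula}) by nested loops, one for each of the first $k$ rows. Bounding the work by the size of the tree of partial choices is a standard device in combinatorial generation (Ruskey, 2003).

\begin{theorem}\label{thm:cost}
All terms of (\ref{eq:formula}) can be computed and added in at most $\const\,N\,T_k$ operations, where
\[
T_j=\prod_{s=1}^{N}\binom{m_s+j}{j}.
\]
\end{theorem}

\begin{proof}
Counting each column separately, there are $T_j$ ways to choose the first $j$ rows of a table. For $1\le j\le k$ we have $j\le m$, and hence
\begin{equation}\label{eq:double}
\frac{T_j}{T_{j-1}}=\prod_{s=1}^{N}\Bigl(1+\frac{m_s}{j}\Bigr)\ \ge\ 1+\frac mj\ \ge\ 2 .
\end{equation}
Therefore $T_1+\cdots+T_k\le2T_k$ and $T_k\ge2^{k-1}(1+m)\ge km$.

First compute $\prod_s m_s!$ and all the numbers $p_{js}^l/l!$ for $0\le l\le m_s$, each from the preceding one. This takes at most $\const\,Nkm\le\const\,NT_k$ operations.

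Now let loop $j$ run through the choices of row $j$ that keep every column sum at most $m_s$. Each pass takes the column sums and the partial product from the enclosing loop and extends them by row $j$. The pass is abandoned if $i_j<n_j$. Otherwise it enters loop $j+1$, or, if $j=k$, fills in the last row, which is forced, and adds the completed term to the total. Every admissible table is reached exactly once. A pass costs at most $\const\,N$ operations apart from its inner loops, and loop $j$ makes at most $T_j$ passes in all. So there are at most $2T_k$ passes altogether.
\end{proof}

The three bounds of Glueck et al.\ (2007a, Theorem 7) follow at once, with $(27/4)^m$ in place of their $16^m$.

\begin{theorem}\label{thm:bounds}
For two populations of sizes $n$ and $m-n$, the number $C(k,m,n)$ of operations needed to evaluate (\ref{eq:two}) term by term satisfies
\begin{align}
C(k,m,n)&\le\const\,k\binom{m+k}{k}\binom{n+k}{k}\Bigl(1-\frac{k}{m+1}\Bigr),\label{eq:general}\\
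C(k,m,n)&\le\const\,(27/4)^m,\label{eq:worst}\\
C(k,m,n)&=O(m^kn^k)\quad\text{for fixed $k$ and all $1\le n\le m$}.\label{eq:fixed}
\end{align}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:cost}, it is enough to bound $T_k=\binom{n+k}{k}\binom{m-n+k}{k}$.

For (\ref{eq:general}), use $\binom{m-n+k}{k}\le\binom{m+k}{k}$ and
\[
k\Bigl(1-\frac{k}{m+1}\Bigr)=\frac{m+(k-1)(m-k)}{m+1}\ge\frac12 .
\]

For (\ref{eq:worst}), the binomial probability $\binom{a+k}{k}(1/3)^a(2/3)^k$ is at most $1$. Taking $a=n$ and $a=m-n$ gives $T_k\le3^m(9/4)^k\le(27/4)^m$.

For (\ref{eq:fixed}), use $\binom{a+k}{k}=\prod_{j=1}^k(1+a/j)\le(a+1)^k$, which gives $T_k\le(n+1)^k(m-n+1)^k\le(2mn)^k$.
\end{proof}

This completes the proof of the main result, and it shows why the Catalan triangle is not needed. The exact count of constrained indices contributes only the factor $1-k/(m+1)$ to (\ref{eq:general}), a saving of at most a factor $2k$. Carrying partial products through the loops removes the factor $k$ charged for each term, which is as good up to a constant.

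Finally, the base $27/4$ cannot be lowered by any method that visits every term. Take $m$ even, $n=m/2$, $k=m$ and $n_j=j$. We use the rotation argument of Dvoretzky and Motzkin (1947). Given a table, put $S_u=i_u-u$ for $1\le u\le m+1$, so that $S_{m+1}=-1$. Let $t$ be the first index at which $S_u$ is least, and rotate the rows so that row $t$ comes last. The first $m$ values of $i_j-j$ in the rotated table are $S_u-S_t$ for $u>t$, followed by $S_u-S_t-1$ for $u<t$. All are nonnegative, so the rotated table is admissible. Hence the number of terms in (\ref{eq:two}) is at least
\[
\frac{T_m}{m+1}=\frac{1}{m+1}\binom{3m/2}{m}^{2}\ge\frac{(27/4)^m}{(m+1)(3m/2+1)^2}.
\]
The last inequality holds because $m$ is the most likely of the $3m/2+1$ values of a binomial variable with $3m/2$ trials and success probability $2/3$.

\section*{REFERENCES}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}

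\item Bapat, R. B. and Beg, M. I. (1989). Order statistics for nonidentically distributed variables and permanents. \emph{Sankhy\=a Ser.\ A} 51, 79--93.

\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy.\ Statist.\ Soc.\ Ser.\ B} 57, 289--300.

\item Boncelet, C. G., Jr.\ (1987). Algorithms to compute order statistic distributions. \emph{SIAM J. Sci.\ Statist.\ Comput.} 8, 868--876.

\item David, H. A. and Nagaraja, H. N. (2003). \emph{Order Statistics}, 3rd ed. Wiley.

\item Dvoretzky, A. and Motzkin, T. (1947). A problem of arrangements. \emph{Duke Math.\ J.} 14, 305--313.

\item Galgana, R., Shi, C., Greenwald, A. and Oyakawa, T. (2021). A dynamic program for computing the joint cumulative distribution function of order statistics. \emph{SIAM Conference on Applied and Computational Discrete Algorithms}.

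\item Glueck, D. H., Karimpour-Fard, A., Mandel, J., Hunter, L. and Muller, K. E. (2007a). Fast computation by block permanents of cumulative distribution functions of order statistics from several populations. arXiv:0705.3851.

\item Glueck, D. H., Karimpour-Fard, A., Mandel, J. and Muller, K. E. (2007b). On probabilities for separating sets of order statistics. arXiv:0706.3520.

\item Kiah, H. M., Vardy, A. and Yao, H. (2021). Computing permanents on a trellis. arXiv:2107.07377.

\item Ruskey, F. (2003). \emph{Combinatorial Generation}. Book manuscript, University of Victoria.

\item von Schroeder, J. and Dickhaus, T. (2020). Efficient calculation of the joint distribution of order statistics. \emph{Comput.\ Statist.\ Data Anal.} 144, 106899. arXiv:1812.09063.

\end{list}

\end{document}
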